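# SOLVABILITY SETS OF NONCOERCIVE AUTONOMOUS VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set $S$ of lengths $T>0$ for which $\int_0^T f(v,v')\,dt$ attains its infimum among the $W^{1,1}$ trajectories joining two fixed points, where $f$ is continuous and nonnegative. For scalar nondecreasing trajectories, solvability is known to be governed by a threshold for the mean slope. We determine what replaces this threshold in two larger classes.

For unconstrained scalar problems with distinct endpoints and $f(s,0)=f^{**}(s,0)$, the nonempty sets $S$ which occur are exactly the unions of a nonempty interval and of a set, lying to its right, which is closed except possibly for its supremum. Hence $S$ misses at most three points of its closure, and this bound is sharp. For planar trajectories from $(0,0)$ to $(1,1)$, with or without the monotonicity constraint, the sets which occur are exactly the analytic subsets of $(0,+\infty)$. Each of them occurs for a $C^\infty$ integrand which is isotropic, strictly convex and of linear growth in the velocity.

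## 1. Introduction

Fix $\alpha,\beta\in\mathbb R^n$ and a continuous integrand $f:\mathbb R^n\times\mathbb R^n\to[0,+\infty)$. For every $T>0$ we have the Lagrange problem

$$(\mathrm P_T)\qquad \text{minimize } F(v):=\int_0^T f(v(t),v'(t))\,dt,\quad v\in\Omega_T,$$

where $\Omega_T:=\{v\in W^{1,1}(0,T;\mathbb R^n): v(0)=\alpha,\ v(T)=\beta\}$. Let $(\mathrm P_T^+)$ be the same problem under the constraint that every component of $v$ is nondecreasing. The *solvability sets* $S(f)$ and $S^+(f)$ consist of the lengths $T$ for which $(\mathrm P_T)$, respectively $(\mathrm P_T^+)$, has a minimizer. Since the endpoints are fixed, varying $T$ amounts to varying the mean slope $(\beta-\alpha)/T$.

Without coercivity these sets can be proper subsets of $(0,+\infty)$. Botteron and Dacorogna [1] found a class of constrained problems which are solvable for small slopes and unsolvable for large ones. For the scalar autonomous problem $(\mathrm P_T^+)$, Marcelli [12] showed that a DuBois-Reymond inclusion characterizes the minimizers. She deduced that, for continuous convex integrands satisfying an integrability condition, existence is decided by an explicit threshold for the mean slope. Thus $S^+(f)$ is empty or a half-line.

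The unconstrained scalar problem was studied along these lines by Cupini, Guidorzi and Marcelli. They obtained necessary conditions and nonexistence results in [6], and existence theorems based on auxiliary constrained problems in [7]. Cupini and Marcelli [8] proved monotonicity properties of minimizers and further existence and nonexistence criteria. In the vectorial case, sufficient conditions for existence are given in [2], [4], [5]. To our knowledge, the sets which can occur as solvability sets have not been determined in either situation.

We determine them here, and so measure how far the threshold theorem extends. In the scalar case we assume $\alpha<\beta$ and, as in [9],

$$f(s,0)=f^{**}(s,0)\quad\text{for every } s\in\mathbb R, \tag{H}$$

where $f^{**}(s,\cdot)$ is the convex envelope of $f(s,\cdot)$ on $\mathbb R$. No other convexity and no growth condition is required.

We call a subset of $(0,+\infty)$ a *tailed interval* if it has the form $I\cup E$, where $I$ is a nonempty interval and $E\subset[\sup I,+\infty)$ contains all its accumulation points, except possibly $\sup E$. The interval may be a point and $E$ may be empty. We call an integrand *regular* if it is $C^\infty$, depends on $z$ only through $|z|$, has $D_z^2f$ positive definite everywhere, and lies between two positive multiples of $1+|z|$. Our results are the following.

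- For $n=1$, under (H), the set $S(f)$ is empty or a tailed interval (Theorem 8). All these sets occur, already for convex continuous integrands (Theorem 10). For instance, $(1,2)\cup[3,4)$ is a solvability set in this class, while $(1,2)\cup(3,4)$ is not.
- For $n=1$, every relatively closed subset of $(0,+\infty)$ containing an interval $(0,\delta)$ equals $S(f)$ for a regular integrand (Theorem 12).
- In every dimension, $S(f)$ and $S^+(f)$ are analytic sets (Theorem 13). For $n=2$, $\alpha=(0,0)$, $\beta=(1,1)$, every analytic set $A\subset(0,+\infty)$ satisfies $A=S(f)=S^+(f)$ for a regular integrand (Theorem 15).

Removing the constraint therefore destroys the threshold but leaves a rigid structure. Adding a second monotone component removes all structure, and the solvability set need not even be Borel.

Our starting point is the exchange of time and state used in [12]. The reduction to trajectories which leave $[\alpha,\beta]$ on one side only is in the spirit of [7], [8], and we claim no novelty for Lemmas 1 and 2 or for Theorem 6. The scalar classification rests on the monotone dependence of the optimal turning point on $T$, which we obtain by the submodularity argument of Topkis [13]. The planar example starts from a perfect lens, like Maxwell's fish-eye, and modifies it so that each ray of a Cantor family is optimal for at most one length. Non-Borel attainment sets were found in a different setting, that of norm-attaining functionals, by Kaufman [10].

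Section 2 sets up a dual formulation of the scalar problem, from which Section 3 derives the structure theorem. Section 4 contains the scalar constructions, and Section 5 treats the vectorial case. The lemmas are proved in Section 6.

## 2. A dual formulation of the scalar problem

In Sections 2 and 3 we assume $n=1$, $\alpha<\beta$ and (H). Put $a(s):=f(s,0)$. For an *oriented point* $\sigma=(s,\pm)$, for $w>0$ and for $c\le a(s)$, define

$$\tilde f(\sigma,w):=w f(s,\pm1/w),\qquad p(\sigma,c):=\inf_{w>0}\big(\tilde f(\sigma,w)-cw\big),$$

$$q(s,c):=p((s,+),c)+p((s,-),c).$$

A number $w>0$ attaining this infimum is called *$c$-optimal* at $\sigma$. For $c<a(s)$, let $w(\sigma,c)$ be the largest $c$-optimal number, with $w(\sigma,c):=0$ if there is none.

**Lemma 1.** *The function $p$ is Borel and locally bounded. It is concave, nonincreasing and continuous in $c\in(-\infty,a(s)]$, and $q\ge0$. The function $w(\sigma,c)$ is well defined and locally bounded on $\{c<a(s)\}$, Borel in $\sigma$, and nondecreasing in $c$. If $w$ is $c$-optimal at $\sigma$, or $w=w(\sigma,c)$, then*

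$$p(\sigma,c')\le p(\sigma,c)-(c'-c)w\quad\text{for every } c'\le a(s). \tag{1}$$

For $r\ge\beta$, the route which goes up from $\alpha$ to $r$ and then down to $\beta$ is

$$X_r:=([\alpha,r]\times\{+\})\cup([\beta,r]\times\{-\}),$$

with Lebesgue measure on each part. Put $m(r):=\min_{[\alpha,r]}a$ and

$$D(r,c):=\int_{X_r}p(\sigma,c)\,d\sigma=D(\beta,c)+\int_\beta^r q(s,c)\,ds,$$

$$W(r,T):=\max_{c\le m(r)}\big(cT+D(r,c)\big),\qquad R(T):=\inf_{r\ge\beta}W(r,T).$$

The maximum exists, because testing $p$ with a suitable constant $w$ gives $D(r,c)\le \mathrm{const}-cT/2$.

A *$T$-schedule* on $X_r$ is a measurable function $w$, positive a.e., with $\int_{X_r}w\le T$. It generates a trajectory $v\in\Omega_T$ which follows the route with speed $1/w$ and spends the remaining time at a minimum point of $a$ in $[\alpha,r]$. Indeed, a primitive of an a.e. positive integrable function has an absolutely continuous inverse. A change of variable gives (see [12, Lemmas 2 and 3])

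$$F(v)=\int_{X_r}\tilde f(\sigma,w(\sigma))\,d\sigma+m(r)\Big(T-\int_{X_r}w\Big).$$

We call a schedule $c$-optimal if it is so at almost every point. For such a schedule, with $c\le m(r)$,

$$F(v)=cT+D(r,c)\quad\text{if } c=m(r)\ \text{ or }\ \int_{X_r}w=T. \tag{2}$$

Routes to the left of $\alpha$ are handled by the *reflection*

$$\hat f(s,z):=f(\alpha+\beta-s,z),\qquad \hat v(t):=\alpha+\beta-v(T-t),$$

which preserves costs and both solvability sets. A hat marks the objects associated with $\hat f$. Let $V(T)$ denote the infimum in $(\mathrm P_T)$.

**Lemma 2.** *The infimum in $(\mathrm P_T^+)$ is $W(\beta,T)=\hat W(\beta,T)$, and $V=\min\{R,\hat R\}$. Moreover:*

i) *if $T\in S^+(f)$, there is a $c$-optimal $T$-schedule on $X_\beta$ for some $c\le m(\beta)$;*

ii) *if $T\in S(f)$, then, possibly after reflection, there are $r\ge\beta$ with $V(T)=W(r,T)$ and a $c$-optimal $T$-schedule on $X_r$ for some $c\le m(r)$.*

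**Lemma 3.** *The function $R$ is continuous on $(0,+\infty)$.*

Let $r_T$ denote the least minimum point of $W(\cdot,T)$, when it exists. The next two lemmas describe this turning point.

**Lemma 4.** *The function $W(\cdot,T)$ is lower semicontinuous, so $r_T$ exists whenever the infimum $R(T)$ is attained. If $\beta\le r'<r$, then $W(r,T)-W(r',T)$ is nonincreasing in $T$. If $r_T$ exists and $T'<T$, then $r_{T'}$ exists and $r_{T'}\le r_T$.*

**Lemma 5.** *If $r=r_T>\beta$, then $a>m(r)$ on $[\alpha,r)$ and $\int_{X_r}w(\sigma,m(r))\,d\sigma\le T$.*

## 3. Structure of the scalar solvability set

We first need a form of the threshold theorem [12, Theorem 12] without its integrability assumption. The splicing at the end of the proof is taken from there.

**Theorem 6.** *We have $T\in S^+(f)$ if and only if there is a $c$-optimal $T$-schedule on $X_\beta$ for some $c\le m(\beta)$. Consequently $S^+(f)$ is empty or an interval unbounded above, and $S(f)\subset S^+(f)$.*

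*Proof.* (*Necessity*). This is Lemma 2 i).

(*Sufficiency*). Let $w_1$ be a $c_1$-optimal $T$-schedule on $X_\beta$. By (1), the maximum defining $W(\beta,T)$ is attained at some $c\ge c_1$. Maximality and (1) give

$$\int_{X_\beta}w(\cdot,c')\le T\ \text{ for } c'<c,\qquad \int_{X_\beta}w(\cdot,c')\ge T\ \text{ for } c<c'<m(\beta).$$

Put $w^-:=w_1$ if $c=c_1$, and $w^-:=\lim_{c'\uparrow c}w(\cdot,c')$ otherwise. Then $w^-\ge w_1>0$ a.e. and $\int w^-\le T$. By the continuity of $\tilde f(\sigma,\cdot)$ and $p(\sigma,\cdot)$, this schedule is $c$-optimal. If $c=m(\beta)$, it generates a minimizer by (2).

If $c<m(\beta)$, then $w^+:=\lim_{c'\downarrow c}w(\cdot,c')\ge w_1$ is bounded and $c$-optimal, and $\int w^+\ge T$. Using $w^-$ to the left of a suitable point and $w^+$ to its right, we get a $c$-optimal schedule with integral $T$. Again (2) applies.

Finally, a $T$-schedule is also a $T'$-schedule for $T'>T$. The inclusion $S(f)\subset S^+(f)$ follows by restricting the schedule of Lemma 2 ii) to $X_\beta$. □

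By Lemmas 3 and 4 there is a *transition length* $T_0\in[0,+\infty]$ such that

$$V(T)=W(\beta,T)\iff T\le T_0 .$$

Let $G$ be the set of those $T>0$ for which $r_T$ exists and either $r_T=\beta$, or $w(\cdot,m(r_T))>0$ a.e. on $X_{r_T}$. The latter function is defined a.e. by Lemma 5.

**Theorem 7.** *For $T\le T_0$ we have $T\in S(f)$ if and only if $T\in S^+(f)$. For $T>T_0$ we have $T\in S(f)$ if and only if*

$$\big(T\in G\ \text{ and }\ R(T)\le\hat R(T)\big)\quad\text{or}\quad\big(T\in\hat G\ \text{ and }\ \hat R(T)\le R(T)\big). \tag{3}$$

*Moreover, $T\in G$ implies $(0,T]\subset G$, and the same holds for $\hat G$.*

*Proof.* The first assertion follows from Theorem 6 and the definition of $T_0$. Let $T>T_0$.

(*Necessity*). After a reflection if necessary, take $r$ and $c$ as in Lemma 2 ii). Then $R(T)=V(T)$ and $\beta<r_T\le r$. Since $c\le m(r)\le m(r_T)$, we get $w(\sigma,m(r_T))\ge w(\sigma,c)>0$ a.e. on $X_{r_T}$. Hence $T\in G$.

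(*Sufficiency*). Under the first alternative in (3) we have $r_T>\beta$. By Lemma 5, $w(\cdot,m(r_T))$ is a $T$-schedule. By (2), its cost is at most $W(r_T,T)=V(T)$. The second alternative is symmetric.

For the last assertion, let $T'<T\in G$. Lemma 4 gives $r_{T'}\le r_T$. If $r_{T'}>\beta$, then $w(\sigma,m(r_{T'}))\ge w(\sigma,m(r_T))>0$ a.e. on $X_{r_{T'}}$. □

We can now prove the structure theorem.

**Theorem 8.** *Let $n=1$, $\alpha<\beta$, and let $f\ge0$ be continuous and satisfy* (H). *Then $S(f)$ is empty or a tailed interval.*

*Proof.* Assume $S(f)\ne\emptyset$ and put $I_0:=\{T\in S(f):T\le T_0\}$. We claim that $I_0\neq\emptyset$. If $T\in S(f)$ and $T>T_0$, take the minimizer constructed in the previous proof, after reflection if necessary. It is increasing up to the first time $T'$ at which it reaches $\beta$. Its restriction to $[0,T']$ solves $(\mathrm P_{T'})$, so $T'\in I_0$.

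By Theorems 6 and 7, $I_0$ is an interval. If $T_0=+\infty$, it is all of $S(f)$. Otherwise it contains $T_0$. The sets $G$ and $\hat G$ are comparable by Theorem 7, and by symmetry we may assume $\hat G\subset G$. Put

$$I:=I_0\cup\{T\in\hat G:T>T_0\},\qquad E:=\{T\in G: T\ge\sup I,\ R(T)\le\hat R(T)\}.$$

Then $I$ is an interval, and (3) gives $S(f)=I\cup E$. An accumulation point of $E$ smaller than $\sup E$ lies in $G$. By Lemma 3 it lies in $E$. □

**Corollary 9.** *Under the same assumptions, at most three points of the closure of $S(f)$ lie outside $S(f)$. Moreover, $(0,+\infty)\setminus S(f)$ has no isolated point.*

*Proof.* Only $\inf I$, $\sup I$ and $\sup E$ can be missing. An isolated point of the complement would be an accumulation point of $E$ smaller than $\sup E$. □

The tail $E$ comes from the competition between the two sides of $[\alpha,\beta]$. It appears already for the sum-type integrands of [12, Corollary 17].

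**Example 1.** Let $\alpha=-1$, $\beta=1$ and $f(s,z)=b(s)+\sqrt{1+z^2}$. For $k\ge1$, let $J_k$ be the unit interval centered at $(-10)^k$, and put $b_k:=10^{-k^2}$. Take $b$ smooth and equal to $1/2$, with two exceptions:

- on $[-3,-2]$ we have $b\ge1/2$ and $\max b=2$;
- on $J_k$ we have $b_k\le b\le1/2$, with $b=b_k$ at the center.

Here $p=\sqrt{1-((c-b)^+)^2}$, and $w(\sigma,c)>0$ exactly when $c>b(s)$. In particular $W(r,T)\ge T+D(r,1)\ge T+r$, and likewise for $\hat W$. Thus $r_T$ always exists and $G=(0,+\infty)$.

Let $T=1/b_k$ with $k\ge2$. The route turning at the center of $J_k$ has value at most $T+1+2\cdot10^k$. A route reaching no $J_j$ with $j\ge k$ has value at least $(1+b_{k-1})T=T+10^{2k-1}$. A route reaching $J_{k+1}$ has value at least $T+10^{k+1}-1$.

Hence $T>T_0$, and the side containing $J_k$ is strictly better. For odd $k$ the optimal route crosses $\{b>3/2\}$, so $T\notin\hat G$. By Theorem 7, $10^{k^2}\in S(f)$ if and only if $k$ is even. Thus $S(f)$ has infinitely many components, although $S^+(f)=(0,+\infty)$.

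## 4. Scalar problems with a prescribed solvability set

The description in Theorem 8 cannot be refined. By an affine change of the state variable, we take $\alpha=-1$ and $\beta=1$ in the proofs of this section.

**Theorem 10.** *Let $n=1$ and $\alpha<\beta$, and let $S$ be empty or a tailed interval. Then $S=S(f)$ for a continuous integrand, convex in $z$, with $0\le f\le \mathrm{const}\,(1+|z|)$.*

*Proof.* For $f=s^2+|z|$ there is no $c$-optimal schedule, so $S(f)=\emptyset$ by Theorem 6.

Let $S=I\cup E$ and $T_*:=\inf I$. Put $T_0:=T_*$ if $T_*\in I$, and otherwise let $T_0$ be any point of $I$. This will be the transition length. Set $a(s):=1+\min\{1,1/|s|\}$ and

$$f(s,z):=a(s)+k(s)|z|+\int_0^{a(s)}\big(\omega(s,y)|z|-1\big)^+dy .$$

The functions $k\ge0$ and $\omega\ge0$ will be bounded. The function $\omega(s,\cdot)$, defined for $y\le2$, will be nondecreasing, right-continuous, and zero for $y<0$. For $c\le a(s)$,

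$$\tilde f(\sigma,w)-cw=k(s)+\int_c^{a(s)}\omega\,dy+\int_{-\infty}^c(\omega-w)^+dy+\int_c^{a(s)}(w-\omega)^+dy .$$

Hence $p(\sigma,c)=k(s)+\int_c^{a(s)}\omega\,dy$. The $c$-optimal numbers are the positive elements of $[\omega(s,c-),\omega(s,c)]$ if $c<a(s)$, and of $[\omega(s,c-),+\infty)$ if $c=a(s)$.

*The interval $[-1,1]$.* Here we put $k:=0$. If $T_*\in I$, let

$$\omega(s,y):=T_0(1-|s|)\mathbf 1_{\{y\ge|s|\}}.$$

Otherwise let

$$\omega(s,y):=2T_*(1-2|s|)^+\mathbf 1_{\{y\ge0\}}+(T_0-T_*)(1-|s|)\min\{1,(2y-1)^+\}.$$

In the first case, $c$-optimal schedules on $X_1$ exist exactly for $c\ge1$, and their least integral is $T_0$. In the second case they exist exactly for $c>1/2$, and their least integrals fill $(T_*,T_0]$. So Theorem 6 will give

$$S^+(f)\cap(0,T_0]=I\cap(0,T_0]. \tag{4}$$

In both cases, for $1\le c\le2$ the function $\omega(\cdot,c)$ is positive on $(-1,1)$ and has integral $T_0$.

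*The half-line $s\ge1$.* Let $J:=\bigcup_{T\in S}(0,T]$ and $c_*:=a(\sup J-T_0+1)$, with $a(+\infty):=1$. Put $\lambda(s):=c_*/s$ if $\sup J\in J$, and $\lambda(s):=c_*$ otherwise. Define

$$\omega(s,y):=\tfrac18\min\{s-1,1\}\,(y-\lambda(s))^+ .$$

For $r>1$ we have $m(r)=a(r)$, and the choice of $\lambda$ gives

$$\omega(\cdot,a(r))>0\ \text{ a.e. on } (-1,r)\iff T_0+r-1\in J. \tag{5}$$

The travel time $\tau(r):=T_0+2\int_1^r\omega(s,a(r))\,ds$ is continuous and satisfies $T_0\le\tau(r)\le T_0+(r-1)/2$.

Choose a smooth $g\ge0$ on $\mathbb R$ such that $|(r^2g')'|\le1/2$ and

$$g(r)=0\iff T_0+r-1\in\{T_0\}\cup\overline E .$$

A countable sum of bump functions with small coefficients has these properties. Put

$$\Theta(r):=T_0+r-1+r^2g'(r),\qquad k(r):=\frac{\Theta(r)-\tau(r)}{2r^2}\quad(r\ge1).$$

Then $\Theta(1)=T_0$ and $1/2\le\Theta'\le3/2$. Thus $k$ is continuous, bounded and nonnegative, and $k(1)=0$.

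*The half-line $s\le-1$.* We use the mirror image of this construction, with $\hat J:=\bigcup_{T\in I}(0,T]$ in place of $J$ and with $0$ in place of $g$. The resulting $f$ is continuous, convex in $z$, and has the required growth.

*The optimal routes.* Put $\Lambda(r,T):=a(r)T+D(r,a(r))\le W(r,T)$. Then $\Lambda(1,T)=2T$ and

$$\partial_r\Lambda(r,T)=a'(r)(T-\tau(r))+2k(r)=\frac{\Theta(r)-T}{r^2}.$$

Consequently $\Lambda(r,T)=\hat\Lambda(r,T)+g(r)$.

For $T\ge T_0$, the function $\Lambda(\cdot,T)$ has the unique minimum point $r=\Theta^{-1}(T)$. There $T\ge\tau(r)$, so $c\mapsto cT+D(r,c)$ is nondecreasing and $W(r,T)=\Lambda(r,T)$. It follows that

$$r_T=\Theta^{-1}(T),\qquad \hat r_T=T-T_0+1,$$

$$R(T)=\min_r\big(\hat\Lambda(r,T)+g(r)\big),\qquad \hat R(T)=\min_r\hat\Lambda(r,T).$$

In particular $T_0$ is the transition length. For $T>T_0$ we have $R(T)\ge\hat R(T)$, with equality exactly when $g(\hat r_T)=0$, that is, when $T\in\overline E$. In that case $g'(\hat r_T)=0$ as well, so $r_T=\hat r_T$.

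By (3) and (5), a length $T>T_0$ belongs to $S(f)$ if and only if $T\in\hat J\cup(J\cap\overline E)$. Since $\overline E\subset E\cup\{\sup E\}$, this is equivalent to $T\in S$. The lengths $T\le T_0$ are covered by (4) and Theorem 7. □

Taking $S=(1,2)\cup[3,4)$ shows that the number three in Corollary 9 is optimal.

To obtain smooth examples we prescribe the affine minorants of the integrand. The following lemma holds in every dimension.

**Lemma 11.** *Let $N\in C^\infty(\mathbb R^n\times[-2,2])$ be bounded and concave in its last variable $c$, with $N(x,\pm2)<0$ and $\inf_xN(x,1/2)>0$. Put*

$$\ell(x,\xi,w):=\max\{P\cdot\xi+cw:\ |c|\le2,\ |P|^2\le N(x,c)\},\qquad f(x,z):=\ell(x,z,1).$$

*Then $f$ is regular, and:*

i) *if $|P|^2\le N(x,c)$, then $f(x,z)=c+P\cdot z$ holds if and only if $|P|^2=N(x,c)$, $N_c(x,c)<0$ and $z=-2P/N_c(x,c)$;*

ii) *if $N_c(x,c)=0$, then $\ell(x,\xi,0)=\sqrt{N(x,c)}\,|\xi|$.*

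Note that $\ell$ is $2$-Lipschitz in $w$, and that $\ell(x,\xi,w)=wf(x,\xi/w)$ for $w>0$. For $n=1$ the lemma therefore gives

$$p(\sigma,c)=\sqrt{N(s,c)},\quad w(\sigma,c)=-\partial_c\sqrt{N(s,c)}\qquad\text{where } N>0,\ N_c\le0. \tag{6}$$

**Theorem 12.** *Let $n=1$ and $\alpha<\beta$. Let $K$ be a relatively closed subset of $(0,+\infty)$ containing an interval $(0,\delta)$. Then there is a regular integrand with $S(f)=K$ and $S^+(f)=(0,+\infty)$.*

*Proof.* We perturb $a(s)\sqrt{1+z^2}$, where $a(s):=(1+\cosh^{-2}s)^{1/2}$. This integrand corresponds to $N_0:=a^2-c^2$. For $c=a(r)$ with $r\ge1$, the substitution $y=\sinh s$ gives

$$\int_{-r}^r\frac{c\,ds}{\sqrt{N_0}}=\frac{\pi c}{\sqrt{c^2-1}},\qquad \Delta_0(c):=\int_{-r}^r\sqrt{N_0}\,ds=\pi\big(1-\sqrt{c^2-1}\big).$$

So $\Delta_0''\ge\pi$ on $(1,a(1)]$.

Fix $1<c_1<c_2<a(2)$. Let $\kappa$ be a smooth, even, convex function which is constant on $[-c_1,c_1]$, has $\kappa'>0$ on $(c_1,+\infty)$, and equals $c^2$ for $|c|\ge c_2$. Let $\chi\in C_c^\infty(-2,-1)$ satisfy $0\le\chi\le1$ and equal $1$ on some nondegenerate interval. For $s\le0$ put

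$$N:=a^2-(1-\chi)c^2-\chi\kappa(c).$$

Define $h(c):=\int_{-2}^{-1}(\sqrt N-\sqrt{N_0})\,ds$ for $|c|\le c_2$, and $h:=0$ elsewhere. This function is smooth, and its $C^2$ norm tends to zero with the measure of the support of $\chi$.

Fix $\psi\in C_c^\infty(1,2)$ with integral $1$. Let $g\ge0$ be a smooth function supported in $[1,c_1]$, to be chosen below. For $s\ge0$ put

$$N:=\big(\sqrt{N_0}+\psi(s)(h(c)+g(c))\big)^2\ \text{ on } [1,2]\times[-c_2,c_2],\qquad N:=N_0\ \text{ elsewhere}.$$

If $h$ and $g$ are small in $C^2$, then $N$ satisfies the assumptions of Lemma 11, $f(s,0)=a(s)$, and $N_c<0$ for $s\ge-1$, $c\ge1$. Moreover, the functions

$$\hat\Delta:=\Delta_0+2h,\qquad \Delta:=\hat\Delta+2g$$

are strictly convex. Both $-\Delta'$ and $-\hat\Delta'$ map $(1,a(1)]$ bijectively onto $[T_0,+\infty)$, where $T_0:=-\Delta_0'(a(1))$.

Fix such a $\chi$ and put $T_1:=-\hat\Delta'(c_1)$. Replacing $f(s,z)$ by $f(s,\mu z)$, with $\mu>0$, multiplies the solvability sets by $\mu$. Hence we may assume $(0,T_1]\subset K$. Choose $g$ small and positive exactly on the open set

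$$\{c\in(1,c_1):-\hat\Delta'(c)\notin K\}.$$

By (6), for $c=a(r)$ we have $D(r,c)=\Delta(c)$ and $\int_{X_r}w(\cdot,c)=-\Delta'(c)$. Thus $W(r,T)\ge cT+\Delta(c)$, and (1) gives equality when $T=-\Delta'(c)$. The same holds with hats. So, for $T\ge T_0$,

$$R(T)=\min_c\big(cT+\Delta(c)\big),\qquad \hat R(T)=\min_c\big(cT+\hat\Delta(c)\big),$$

with unique minimum points $a(r_T)$ and $a(\hat r_T)$.

Therefore $T_0$ is the transition length, $G=(0,+\infty)$ and $\hat G=(0,T_1)$. For $T>T_0$ we have $R(T)\ge\hat R(T)$, with equality if and only if $T\in K$. Finally, the $c$-optimal schedules $c/\sqrt{N_0}$ on $X_1$ have integrals tending to $0$ as $c\downarrow0$, so $S^+(f)=(0,+\infty)$. Theorem 7 now gives $S(f)=K$. □

*Remark 1.* The integrands of Theorem 10 are only continuous. We do not determine exactly which tailed intervals arise from regular integrands.

## 5. The vectorial case

A subset of $\mathbb R$ is *analytic* if it is the projection of a closed subset of $\mathbb R\times Z$, for some complete separable metric space $Z$. All Borel sets are analytic, and some analytic sets are not Borel [11, Section 14].

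**Theorem 13.** *For every $n$ and every continuous $f\ge0$, the sets $S(f)$ and $S^+(f)$ are analytic.*

*Proof.* Let $v\in\Omega_T$ have finite cost, and let $Z\subset(0,T)$ be a set of positive measure on which $v'$ is bounded. Stretch time by a factor $1+\eta$ on $Z$ only. This gives a trajectory in $\Omega_{T+\eta|Z|}$, monotone if $v$ is. Its cost differs from $F(v)$ by

$$\int_Z\Big[(1+\eta)f\Big(v,\frac{v'}{1+\eta}\Big)-f(v,v')\Big]dt,$$

which tends to $0$ with $\eta$. Hence the infimum in either problem is upper semicontinuous in $T$.

By Fatou's lemma, $(T,u)\mapsto T\int_0^1f(u,u'/T)\,dt$ is lower semicontinuous on $(0,+\infty)\times\Omega_1$ for the $W^{1,1}$ norm. So the pairs $(T,u)$ for which $u(\cdot/T)$ is a minimizer form a closed subset of this product. Its projection, the solvability set, is analytic. □

In the plane there is no further restriction. The next lemma encodes an analytic set in a smooth coefficient. We write $\mathbb T:=\mathbb R/2\pi\mathbb Z$.

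**Lemma 14.** *Let $A'\subset[0,1]$ be analytic. There exist a compact set $C\subset[0,1/2]\subset\mathbb T$, a continuous surjection $\gamma:C\to[0,1]$ and a smooth function $B:\mathbb R\times\mathbb T\to[0,1/12]$ such that:*

i) *$B(\rho,\theta)=1/24$ for $|\rho|\ge1$, and $\int_{-1}^1B(\rho,\theta)\,d\rho=1/24$ for every $\theta$;*

ii) *$\partial_\theta B=0$ on $\mathbb R\times C$;*

iii) *$A'=\{\gamma(\theta):\theta\in C,\ B(\cdot,\theta)>0\text{ a.e.}\}$.*

**Theorem 15.** *Let $n=2$, $\alpha=(0,0)$ and $\beta=(1,1)$. For every analytic set $A\subset(0,+\infty)$ there is a regular integrand with $S(f)=S^+(f)=A$.*

*Proof.* *Step 1: coordinates.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\alpha=0$ and $\beta=1+i$. On $\mathbb C\setminus\{\alpha,\beta\}$ use the conformal coordinates $(\rho,\theta)\in\mathbb R\times\mathbb T$ defined by

$$e^{\rho+i\theta}=\frac{x}{\beta-x}.$$

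Write $x=Y(\rho,\theta)$ and $j(x):=1/|Y_\rho|=\sqrt2/(|x|\,|\beta-x|)$. We have

$$Y_\rho=\frac{1+i}{2+2\cosh(\rho+i\theta)} .$$

For $0\le\theta\le1/2$, the argument of the denominator has modulus at most $\theta<\pi/4$. So $Y(\cdot,\theta)$ is an arc from $\alpha$ to $\beta$ along which both components increase.

*Step 2: the travel time.* Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For a smooth $B$ with values in $[0,1/12]$ satisfying Lemma 14 i), put

$$M_0(\rho,\theta,c):=\chi(\rho)(1-Bc^2)^2+(1-\chi(\rho))e^{-2|\rho|}(1-c^2).$$

This is concave in $c\in[-2,2]$, since $\partial_c^2(1-Bc^2)^2=-4B(1-3Bc^2)$. For $0\le c<1$ define

$$\tau:=-\partial_c\sqrt{M_0},\qquad L(c):=\int_{\mathbb R}\sqrt{M_0}\,d\rho,\qquad \Theta(c):=\int_{\mathbb R}\tau\,d\rho .$$

For $|\rho|\le1$ we have $\sqrt{M_0}=1-Bc^2$ and $\tau=2Bc$. By property i), $L$ and $\Theta$ therefore depend neither on $\theta$ nor on the choice of $B$.

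The function $\tau$ vanishes at $c=0$ and is nondecreasing in $c$. It equals $e^{-|\rho|}c/\sqrt{1-c^2}$ for $|\rho|\ge2$. Hence $\Theta$ is a homeomorphism of $(0,1)$ onto $(0,+\infty)$. For $0<c<1$, we have $\tau>0$ exactly where $B>0$.

Now take $C$, $\gamma$ and $B$ from Lemma 14, applied to $A':=\Theta^{-1}(A)$.

*Step 3: the integrand.* The function $\Phi(\rho,\theta):=\int_{-\infty}^\rho\partial_\theta B(\rho',\theta)\,d\rho'$ vanishes for $|\rho|\ge1$ and for $\theta\in C$. Let $g\ge0$ be a smooth function on $\mathbb T\times\mathbb R$ whose zero set is the graph of $\gamma$. Let $\psi\in C_c^\infty(2,3)$ be nonnegative and not identically zero, and put

$$M:=M_0+2\Phi^2+\psi(\rho)g(\theta,c).$$

On the support of $\psi$ we have $\partial_c^2M_0\le-2e^{-6}$. We take $\psi$ so small that $M$ is concave in $c\in[-2,2]$.

Near $\alpha$ we have $j^2M=2(1-c^2)/|\beta-x|^4$, and near $\beta$ we have $j^2M=2(1-c^2)/|x|^4$. So $j^2M$ extends to a smooth function on $\mathbb R^2\times[-2,2]$. It tends to zero as $|x|\to\infty$ and is positive at $c=1/2$. Put

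$$N(x,c):=j^2M+d(x)-k(c).$$

Here $d$ is smooth, $0\le d\le1$, $d=0$ on $[0,1]^2$, and $d=1$ outside a compact set. The function $k$ is smooth, convex, zero on $[-1,1]$, and so large at $\pm2$ that $N(x,\pm2)<0$. Let $f$ be the regular integrand given by Lemma 11. Note that $f(\alpha,0)=f(\beta,0)=1$.

*Step 4: a lower bound.* Fix $T>0$, let $c:=\Theta^{-1}(T)$, and define

$$u(Y(\rho,\theta)):=\int_{-\infty}^\rho\sqrt{M_0(\rho',\theta,c)}\,d\rho',\qquad u(\alpha):=0,\quad u(\beta):=L(c).$$

This function is continuous on the plane and smooth away from $\alpha$ and $\beta$. Since $\partial_\theta u=-c^2\Phi$,

$$N(x,c)-|\nabla u(x)|^2=j^2\big((2-c^4)\Phi^2+\psi g\big)+d\ \ge0. \tag{7}$$

In particular $u$ is Lipschitz. For $v\in\Omega_T$ we obtain

$$f(v,v')\ge c+(u\circ v)'\quad\text{a.e.} \tag{8}$$

Indeed, where $v\notin\{\alpha,\beta\}$ this follows from (7). On the remaining set, $v'=0$ and $(u\circ v)'=0$ a.e., and (8) is strict because $c<1$. Hence $F(v)\ge cT+L(c)$.

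At a point where equality holds in (7), we have $\Phi=0$ and $\psi g=0$. Since $g\ge0$, also $\psi g_c=0$. At such a point, therefore,

$$\nabla u=j^2\sqrt{M_0}\,Y_\rho,\qquad N_c=-2j^2\sqrt{M_0}\,\tau. \tag{9}$$

*Step 5: the infimum, and existence for $T\in A$.* Take $\theta\in C$ with $\gamma(\theta)=c$. Equality holds in (7) along the whole arc $Y(\cdot,\theta)$. By (9) and Lemma 11, using i) where $\tau>0$ and ii) where $\tau=0$,

$$\ell(Y,Y_\rho,\tau)=c\tau+\sqrt{M_0}.$$

Let $w(\rho)$ be positive a.e., with integral $T$, and traverse the arc according to $dt=w\,d\rho$. The resulting trajectory $v$ is monotone and continuous on $[0,T]$, and locally absolutely continuous on $(0,T)$. Hence $v\in\Omega_T$, and

$$F(v)=\int_{\mathbb R}\ell(Y,Y_\rho,w)\,d\rho\le cT+L(c)+2\|w-\tau\|_{L^1(\mathbb R)} .$$

Take $w=(1-\delta)\tau+\delta Te^{-|\rho|}/2$ and let $\delta\downarrow0$. This shows that both problems have infimum $cT+L(c)$.

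If $T\in A$, Lemma 14 iii) lets us choose $\theta$ so that $\tau>0$ a.e. Then $w=\tau$ gives a minimizer of both problems.

*Step 6: nonexistence for $T\notin A$.* Let $v$ solve either problem. Then equality holds a.e. in (8). By Lemma 11 i) and (9), for a.e. $t$ equality holds in (7) at $v(t)$, and

$$\tau>0,\qquad v'=Y_\rho/\tau .$$

Choose $t_1<t_2$ with $v(t_1)=\alpha$, $v(t_2)=\beta$ and $v\notin\{\alpha,\beta\}$ on $(t_1,t_2)$. On this interval the coordinate $\theta$ of $v$ is constant, and the coordinate $\rho$ is locally absolutely continuous with range $\mathbb R$. Such a function maps null sets to null sets. Thus

$$\psi(\rho)g(\theta,c)=0\quad\text{and}\quad\tau(\rho,\theta,c)>0\qquad\text{for a.e. }\rho\in\mathbb R.$$

The first relation gives $\theta\in C$ and $\gamma(\theta)=c$. The second gives $B(\cdot,\theta)>0$ a.e. By Lemma 14 iii), $c\in A'$, that is, $T\in A$. □

**Example 2.** There is a regular planar integrand for which $(\mathrm P_T^+)$ is solvable exactly when $T$ is rational, and another for which it is solvable exactly when $T$ is irrational. For a third, $S^+(f)$ is not Borel. For this last integrand, no countable combination of inequalities between Borel functions of the mean slope is necessary and sufficient for existence.

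*Remark 2.* The minimal value $cT+L(c)$ in Theorem 15 is the same function of $T$ for every $A$. The theorem also holds for $n>2$, with $\alpha=0$ and $\beta=(1,1,0,\dots,0)$. It suffices to let $N$ be independent of the new coordinates, since projection onto the plane then does not increase the cost.

## 6. Proofs of lemmas

*Proof of Lemma 1.* By (H) there is $\zeta(s)$ with $f(s,z)\ge a(s)+\zeta(s)z$ for all $z$, and $|\zeta(s)|\le\max f(s,\pm1)$. Hence

$$\tilde f(\sigma,w)-cw\ge(a(s)-c)w\pm\zeta(s). \tag{10}$$

This gives $q\ge0$ and a local lower bound for $p$. The choice $w=1$ gives a local upper bound. As an infimum of continuous functions which are affine and decreasing in $c$, the function $p$ is upper semicontinuous, and concave and nonincreasing in $c$. These properties imply continuity in $c$, up to $c=a(s)$.

For $c<a(s)$, (10) bounds the limit points of minimizing sequences locally uniformly. So either a largest $c$-optimal number exists, or every minimizing sequence tends to $0$. Testing $p(\sigma,c')$ with a $c$-optimal number, or with such a sequence, proves (1). Adding two instances of (1) proves monotonicity in $c$.

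Finally, for $\eta>0$ we have $w(\sigma,c)\ge\eta$ if and only if $\inf_{w\ge\eta}(\tilde f(\sigma,w)-cw)=p(\sigma,c)$. This is a Borel condition. □

*Proof of Lemma 2.* Let $v\in\Omega_T$ and $r:=\max v$. After a reflection if necessary, the minimum of $a$ on the range of $v$ is attained in $[\alpha,r]$, so it equals $m(r)$. No reflection is needed if $v\ge\alpha$. Let $c$ attain the maximum in $W(r,T)$. With $z^-:=\max\{-z,0\}$, the definition of $p$ gives

$$f(v,v')\ge c+p((v,+),c)\,v'+q(v,c)\,(v')^-\quad\text{a.e.} \tag{11}$$

The second term on the right has integral $D(\beta,c)$. If $v(t_0)=r$, then, since $q\ge0$, the third has integral at least

$$-\int_{t_0}^Tq(v,c)v'\,dt=\int_\beta^rq(s,c)\,ds .$$

Therefore

$$F(v)\ge W(r,T). \tag{12}$$

Next fix $r$, and let $U(T)$ be the infimum of the costs of the $T$-schedules on $X_r$. It is finite, and $U\ge W(r,\cdot)$ by (12). Lyapunov's theorem [3, Section 16.1] states that, for an integrable $\mathbb R^k$-valued function $\varphi$ and $0<\lambda<1$, there is a measurable set $Z$ with $\int_Z\varphi=\lambda\int\varphi$. Apply it to $\varphi=(w_1,w_2,\tilde f(\cdot,w_1),\tilde f(\cdot,w_2))$, for two schedules of finite cost. Using $w_1$ on $Z$ and $w_2$ elsewhere shows that $U$ is convex.

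Let $\bar c\in\partial U(T)$. Since $U(T+h)\le U(T)+m(r)h$ for $h>0$, we have $\bar c\le m(r)$. For every positive measurable $w$ with finitely many values,

$$U(T)-\bar cT\le U\Big(\int w\Big)-\bar c\int w\le\int_{X_r}\big(\tilde f(\sigma,w)-\bar cw\big)\,d\sigma .$$

At each $\sigma$ choose the best of the first $k$ positive rationals in a fixed enumeration. As $k\to\infty$, the right side decreases to $D(r,\bar c)$. Thus $U=W(r,\cdot)$. Together with (12), this identifies the infima of both problems.

Finally, let $v$ solve either problem. Then equality holds in (12), and hence a.e. in (11). Let $Z_0$ be the set of times at which $v'$ does not exist, or vanishes, or equality fails in (11). By absolute continuity, $v(Z_0)$ is a null set.

For $\sigma=(s,+)\in X_r$ let $t(\sigma)$ be the first time at which $v=s$, and for $\sigma=(s,-)\in X_r$ the last such time. For a.e. $\sigma$ we have $t(\sigma)\notin Z_0$, and the sign of $v'(t(\sigma))$ is the orientation of $\sigma$. So $w(\sigma):=1/|v'(t(\sigma))|$ is $c$-optimal. The area formula gives $\int_{X_r}w\le|\{v'\ne0\}|\le T$. This proves i) and ii). □

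*Proof of Lemma 3.* Each $W(r,\cdot)$ is finite and convex, hence continuous. So $R$ is upper semicontinuous. Since $m(r)\le a(\alpha)$, we have $R(T-h)\ge R(T)-a(\alpha)h$ for $0<h<T$. It remains to bound $R(T+h)$ from below.

Let $v$ be generated by a $(T+h)$-schedule, and let $t_1$ be the first time at which $v=\beta$. Then $v$ is nondecreasing before $t_1$, and $v\ge\beta$ afterwards. If $t_1>T$, then $F(v)\ge W(\beta,t_1)$, because $f\ge0$.

If $t_1\le T$, the difference $v(t+h)-v(t)$ is nonnegative at $t_1$ and nonpositive at $T$. So it vanishes at some $t\in[t_1,T]$. Deleting $[t,t+h]$ does not increase the cost, and leaves a trajectory in $\Omega_T$ with values in $[\alpha,+\infty)$. By (12), $F(v)\ge R(T)$. Hence

$$R(T+h)\ge\min\Big\{R(T),\ \min_{[T,T+h]}W(\beta,\cdot)\Big\},$$

and the right side tends to $R(T)$ as $h\downarrow0$. □

*Proof of Lemma 4.* We have $W(r,T)=\sup_{c<m(r)}(cT+D(r,c))$. The condition $c<m(r)$ is open in $r$, and $D(\cdot,c)$ is continuous where it holds. This proves lower semicontinuity.

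Let $r'<r$ and $T'<T$. Let $c$ and $c'$ attain the maxima in $W(r,T)$ and $W(r',T')$, and put

$$\delta:=W(r,T')+W(r',T)-W(r,T)-W(r',T').$$

If $c\le c'$, test $W(r,T')$ with $c$ and $W(r',T)$ with $c'$. This gives $\delta\ge(c'-c)(T-T')\ge0$. If $c'<c$, both numbers are at most $m(r)\le m(r')$, and we may test in the opposite order. This gives

$$\delta\ge\int_{r'}^r\big(q(s,c')-q(s,c)\big)\,ds\ge0 .$$

The second assertion follows.

If $r_T$ exists, then for $r>r_T$ we get $W(r,T')-W(r_T,T')\ge W(r,T)-W(r_T,T)\ge0$. By lower semicontinuity, $W(\cdot,T')$ attains its infimum in $[\beta,r_T]$. □

*Proof of Lemma 5.* Put $m:=m(r)$. Since $q\ge0$, we have $D(r',c)\le D(r,c)$ for $\beta\le r'<r$ and $c\le m$. On the other hand $W(r',T)>W(r,T)$, because $r$ is the least minimum point. Hence

$$\text{the maximum in } W(r',T)\text{ is attained only at values } c>m. \tag{13}$$

In particular $m(r')>m$ for every $r'\in[\beta,r)$, which is the first assertion.

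Suppose that $\int_{X_r}w(\cdot,m)>T$. Then $\int_{X_{r'}}w(\cdot,m)>T$ for some $r'\in[\beta,r)$. For $m<c\le m(r')$, inequality (1) gives

$$cT+D(r',c)\le mT+D(r',m)+(c-m)\Big(T-\int_{X_{r'}}w(\cdot,m)\Big)<mT+D(r',m).$$

This contradicts (13). □

*Proof of Lemma 11.* The set $\{(P,c):|P|^2\le N(x,c)\}$ is compact, convex and contained in $\{|c|<2\}$. The constraint is strict at $(0,1/2)$. By the multiplier rule for convex problems, a point of this set maximizes $c+P\cdot z$ if and only if

$$(z,1)=\mu\,(2P,-N_c),\qquad \mu\,(|P|^2-N)=0$$

for some $\mu\ge0$. This is i).

Near such a point, the equation $N(x,c)=|P|^2$ defines a smooth function $c=-H(x,P)$. Differentiation gives

$$H_P=-\frac{2P}{N_c},\qquad H_{PP}=\frac{2\,\mathrm{Id}-N_{cc}\,H_P\otimes H_P}{-N_c}>0 .$$

So $z=H_P(x,P)$ can be solved locally and smoothly for $P$. By i), the solutions are maximizers. Thus $f$ is locally the Legendre transform of $H$, so it is smooth and $D_z^2f=H_{PP}^{-1}>0$. Rotational invariance is clear, and

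$$\tfrac12+\sqrt{N(x,1/2)}\,|z|\le f(x,z)\le2+\sqrt{\sup N}\,|z| .$$

If $N_c(x,c)=0$, then $c$ maximizes $N(x,\cdot)$, which proves ii). □

*Proof of Lemma 14.* The set $A'$ is the projection of a $G_\delta$ subset of $[0,1]^2$ [11, 14.3]. Let $C\subset[0,1/2]$ be a Cantor set. There is a continuous surjection $C\to[0,1]^2$ [11, 4.18]. Let $\gamma$ be its first component, and let $Q$ be the preimage of the $G_\delta$ set. Then $\gamma(Q)=A'$, and we can write

$$Q=\bigcap_{k\ge1}\bigcup_{i\ge1}O_{ki},$$

where each $O_{ki}$ is open and closed in $C$.

Choose smooth functions $\chi_{ki}\ge0$ on $\mathbb T$, equal to $1$ near $O_{ki}$ and to $0$ near $C\setminus O_{ki}$. Choose smooth functions $\varphi_k\ge0$ on $\mathbb R$, positive exactly on $(-2^{-k},-2^{-k-1})$. For sufficiently small $\varepsilon_{ki}>0$, the series

$$e(\rho,\theta):=\sum_{k,i}\varepsilon_{ki}\,\varphi_k(\rho)\chi_{ki}(\theta)$$

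converges with all its derivatives, and its sum is as small as we wish. We have $\partial_\theta e=0$ on $\mathbb R\times C$. For $\theta\in C$, the function $e(\cdot,\theta)$ is positive a.e. on $[-1/2,0]$ if and only if $\theta\in Q$.

Take a smooth $b:\mathbb R\to[0,1/24]$ which vanishes exactly on $[-1/2,0]$, equals $1/24$ outside $(-1,1/2)$, and satisfies $\int_{-1}^1b=1/24$. Take $\varphi_0\in C_c^\infty(1/2,1)$ nonnegative with integral $1$, and put

$$B(\rho,\theta):=b(\rho)+e(\rho,\theta)-\varphi_0(\rho)\int_{\mathbb R}e(\rho',\theta)\,d\rho' .$$

If $e$ is small enough, then $0\le B\le1/12$, and $B>0$ for $\rho\notin[-1/2,0]$. On $[-1/2,0]$ we have $B=e$. Properties i)–iii) follow. □

## References

[1] B. Botteron and B. Dacorogna, *Existence and non-existence results for non-coercive variational problems and applications in ecology*, J. Differential Equations **85** (1990), 214–235.

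[2] A. Cellina, G. Treu and S. Zagatti, *On the minimum problem for a class of non-coercive functionals*, J. Differential Equations **127** (1996), 225–262.

[3] L. Cesari, *Optimization Theory and Applications*, Springer-Verlag, New York, 1983.

[4] F. H. Clarke, *An indirect method in the calculus of variations*, Trans. Amer. Math. Soc. **336** (1993), 655–673.

[5] G. Crasta and A. Malusa, *Existence results for noncoercive variational problems*, SIAM J. Control Optim. **34** (1996), 2064–2076.

[6] G. Cupini, M. Guidorzi and C. Marcelli, *Necessary conditions and non-existence results for autonomous nonconvex variational problems*, J. Differential Equations **243** (2007), 329–348.

[7] G. Cupini, M. Guidorzi and C. Marcelli, *Existence of minimizers of free autonomous variational problems via solvability of constrained ones*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 1183–1205.

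[8] G. Cupini and C. Marcelli, *Monotonicity properties of minimizers and relaxation for autonomous variational problems*, ESAIM Control Optim. Calc. Var. **17** (2011), 222–242.

[9] N. Fusco, P. Marcellini and A. Ornelas, *Existence of minimizers for some nonconvex one-dimensional integrals*, Portugal. Math. **55** (1998), 167–185.

[10] R. Kaufman, *Topics on analytic sets*, Fund. Math. **139** (1991), 215–229.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Graduate Texts in Mathematics 156, Springer-Verlag, New York, 1995.

[12] C. Marcelli, *Necessary and sufficient conditions for optimality of nonconvex, noncoercive autonomous variational problems with constraints*, Trans. Amer. Math. Soc. **360** (2008), 5201–5227.

[13] D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res. **26** (1978), 305–321.
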